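# Adaptive Importance Sampling for Repulsive Point Processes Learns a Rényi Projection Determined by Its Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive importance sampling of Kang and Kim (2024) fits a homogeneous Poisson proposal to a point process by cross-entropy minimization. We ask what it learns when the window is too large for its weights to stabilize. For a repulsive pairwise interaction process in a window of volume $V$, we find its limit after $e^{cV}$ steps for every $c>0$. The fitted intensity converges to the minimizer of a Rényi divergence whose order $\theta(c)$ is set by the budget, and the weighted samples describe a Gibbs process whose potential is multiplied by $\theta(c)$. The order reaches one exactly when $c$ reaches the specific relative entropy of the target with respect to the Poisson process of equal intensity. This holds throughout the uniqueness region of Michelen and Perkins. At every activity, a subexponential number of steps exceeding $\sqrt V$ in order leads to the mean-field approximation of the intensity.

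## 1 Introduction

The intensity of a stationary pairwise interaction point process is rarely known in closed form. It is either approximated, for instance by the mean-field or the Poisson-saddlepoint formula (Baddeley and Nair 2012), or estimated by simulation in a large window. Kang and Kim (2024) proposed to simulate homogeneous Poisson processes and reweight them. After each batch, the Poisson intensity is replaced by a weighted mean of the point densities of all samples drawn so far. Extending Oh and Berger (1992), they proved consistency and asymptotic normality in a fixed window. They also found that the weights degenerate under strong interaction.

In this paper, we let the volume $V$ of the window grow and ask where the iteration goes. The weights are degenerate from the first step, but the iteration still has a deterministic limit. After $t$ steps, the fitted intensity is close to

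- its initial value, if $t\ll\sqrt V$;
- the mean-field intensity, if $t\gg\sqrt V$ and $\log t\ll V$;
- the minimizer of the Rényi divergence of order $\theta(c)\in(0,1)$, if $t=e^{cV}$ with $0<c<c^*$;
- the true intensity, if $t=e^{cV}$ with $c\ge c^*$.

Here $c^*$ is the specific relative entropy mentioned in the abstract. The first two statements hold at every activity. The last two hold under a uniqueness condition that covers all the stationary Strauss examples of Kang and Kim.

For a given proposal, weight degeneracy is well understood. Bengtsson *et al.* (2008) proved the collapse of the weights in high dimension. Chatterjee and Diaconis (2018) related the necessary sample size to the Kullback–Leibler (KL) divergence, and Beh *et al.* (2026) gave an exact criterion for consistency. Sums of too few independent weights freeze as in the random energy model (Derrida 1981, Ben Arous *et al.* 2005), which is the source of the exponent $\theta$ below.

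Less is known when degenerate weights choose the next proposal. Geffner and Domke (2021) observed that self-normalized methods aimed at the inclusive KL divergence end near the minimizer of the exclusive one, and noted that this had no theoretical support. Daudel *et al.* (2023a) and Daudel and Roueff (2024) proved collapse results for importance weighted bounds and their gradient estimators. Those results concern a given proposal with Gaussian or nearly Gaussian log-weights. Andrade (2026) lowers the Rényi order deliberately to stabilize training. We follow the entire adaptive trajectory for a dependent target, and show that the unmodified algorithm selects an order by itself. We know of no earlier result that identifies the limit of an adaptive importance sampler across all exponential budgets.

The paper is organized as follows. Section 2 establishes two properties of repulsive processes. Section 3 describes the algorithm and constructs the curve of Rényi projections. Section 4 proves the limit theorems. Section 5 derives the threshold for consistency, Section 6 evaluates some limits for Strauss processes, and Section 7 concludes.

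## 2 Pairwise interaction point processes in a large window

Let $\varphi:\mathbb R^d\to[0,\infty)$ be even, bounded, measurable and zero outside the ball $B(o,R)$, with $\Gamma=\int\varphi>0$. The interaction function is $e^{-\varphi}$. We put
$$G_\theta=\int(1-e^{-\theta\varphi}),\qquad G=G_1 .$$
Let $S$ be the cube of volume $V\ge1$ centered at $o$. For a point pattern $x$ with $n(x)$ points, let
$$H(x)=\sum_{\{\xi,\eta\}\subseteq x}\varphi(\xi-\eta),\qquad U(x,u)=\sum_{\eta\in x}\varphi(u-\eta).$$
For $z>0$ and $\theta\ge0$, let $Q_{z,\theta}$ be the point process on $S$ with density proportional to $z^{n(x)}e^{-\theta H(x)}$ with respect to Poi$(S,1)$. Put
$$\Xi_V(z,\theta)=\sum_{n\ge0}\frac{z^n}{n!}\int_{S^n}e^{-\theta H(x)}dx,\qquad p_V=\frac1V\log\Xi_V .$$
The target is $f=Q_{\beta,1}$. We use three known facts.

1. The Papangelou conditional intensity of $Q_{z,\theta}$ is $ze^{-\theta U(x,u)}\le z$. Hence the process is stochastically dominated by Poi$(S,z)$, and its $j$-th factorial moment density is at most $z^j$. Gibbs processes with a given conditional intensity are characterized by the Georgii–Nguyen–Zessin (GNZ) formula (Møller and Waagepetersen 2003).
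2. The limit $p=\lim_{V\to\infty}p_V$ exists (Ruelle 1969, Chapter 3). The function $p_V$ is convex in $(\log z,\theta)$ with gradient $(En,-EH)/V$. This gradient is locally bounded uniformly in $V$, so the convergence is locally uniform.
3. If $zG_\theta<e$, there is exactly one Gibbs process on $\mathbb R^d$ with conditional intensity $ze^{-\theta U}$ (Michelen and Perkins 2023, Theorem 1).

We denote this stationary process by $P_{z,\theta}$ and its expectation by $E_{z,\theta}$. By the GNZ formula, its intensity and energy density are
$$\lambda(z,\theta)=zE_{z,\theta}[e^{-\theta U(X,o)}],\qquad \mathcal E(z,\theta)=\tfrac z2E_{z,\theta}[U(X,o)e^{-\theta U(X,o)}].$$
We write $\lambda=\lambda(\beta,1)$. A *local function* $k$ is a bounded measurable function of the points in a fixed bounded set. Its spatial average is $\bar k(x)=V^{-1}\int_Sk(x-u)\,du$.

### 2.1 Concentration of spatial averages

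**Lemma 1.** *Suppose that $zG_\theta<e$, and let $k$ be a local function.*

*(a) If $V\to\infty$ and $(z',\theta')\to(z,\theta)$, then under $Q_{z',\theta'}$ we have $n/V\to\lambda(z,\theta)$ and $H/V\to\mathcal E(z,\theta)$ in $L^1$, and $Ek\to E_{z,\theta}k$.*

*(b) For each $\epsilon>0$ there is $\delta>0$ such that, for large $V$ and $|z'-z|+|\theta'-\theta|\le\delta$,*
$$Q_{z',\theta'}\big(|n/V-\lambda(z,\theta)|>\epsilon\ \text{ or }\ |\bar k-E_{z,\theta}k|>\epsilon\ \text{ or }\ H/V<\mathcal E(z,\theta)-\epsilon\big)\le e^{-\delta V}.$$

*Proof.* Let $T$ be one of $\pm n/V$, $\pm\bar k$, $-H/V$, and let $T_\infty$ be its claimed limit. Tilt $Q_{z',\theta'}$ by $e^{\tau VT}$ with $\tau\ge0$. The tilted conditional intensity is bounded and equals $z'e^{-\theta'U+O(\tau)(1+U)}$.

Take any sequence with $V\to\infty$ and $(z',\theta',\tau)\to(z,\theta,0)$. View the process from points $u_V\in S$ whose distance to the boundary tends to infinity. On each bounded set, its density is at most a constant times $C^{n(x)}$. Thus every subsequence has a further subsequence along which the expectations of all local functions converge. By the finite range, the limit satisfies the GNZ formula with conditional intensity $ze^{-\theta U}$, so it is $P_{z,\theta}$. The variables $U(X,u)$ are uniformly integrable by Poisson domination. Averaging over $u$ shows that the tilted mean of $T$ tends to $T_\infty$.

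Hence there is $\delta_0>0$ such that this mean is at most $T_\infty+\epsilon/2$ whenever $V$ is large, $\tau\le\delta_0$ and the parameters are within $\delta_0$ of $(z,\theta)$. Integration in $\tau$ gives $Ee^{\delta_0VT}\le e^{\delta_0V(T_\infty+\epsilon/2)}$, and Markov's inequality proves (b). For a nonnegative variable, convergence of the mean and the lower tail bound imply convergence in $L^1$. This proves (a). ∎

In particular, where $zG_\theta<e$, the function $p$ has the continuous gradient $(\lambda(z,\theta),-\mathcal E(z,\theta))$ with respect to $(\log z,\theta)$.

### 2.2 A monotonicity property of the intensity

The next lemma makes the Rényi projections unique. Its proof differentiates a recursion of the type used by Meeron (1970) and by Michelen and Perkins (2023).

**Lemma 2.** *Suppose that $\beta G<e$ and $0<\theta\le1$. Then*
$$z\mapsto\frac{\log\{z/\lambda(z,\theta)\}}{\log(\beta/z)}$$
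*increases strictly and continuously from $0$ to $\infty$ on $(0,\beta)$.*

*Proof.* Fix $V$ and $z<e/G$, and let $q=zG/e<1$. For a measurable activity function $\zeta:S\to[0,z]$, let $\Xi(\zeta)$ be the partition function with $z^n$ replaced by $\prod_{\xi\in x}\zeta(\xi)$. Put
$$\omega_v(u)=1-e^{-\theta\varphi(u-v)},\qquad A_\zeta(v)=\log\Xi(\zeta)-\log\Xi(\zeta(1-\omega_v))\ge0 .$$
The functional derivative of $\log\Xi$ with respect to $\zeta(u)$ is $e^{-A_\zeta(u)}$. Interpolating along $\zeta_r=\zeta(1-r\omega_v)$ gives
$$A_\zeta(v)=\int_0^1\!\!\int_S\zeta(u)\omega_v(u)e^{-A_{\zeta_r}(u)}\,du\,dr\le eq .\tag{1}$$
Let $B_\zeta(v)=1-\frac{d}{d\tau}A_{e^\tau\zeta}(v)\big|_{\tau=0}$. The derivative is a difference of two expected numbers of points. Hence $B^*=\sup_{\zeta,v}B_\zeta(v)$ is finite, and $\zeta=0$ shows that $B^*\ge1$. Differentiating Eq (1), we obtain
$$B_\zeta(v)=1-\int_0^1\!\!\int_S\zeta\,\omega_v\,e^{-A_{\zeta_r}}B_{\zeta_r}\,du\,dr .$$
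Thus $B_\zeta\ge1-A_\zeta B^*$ for every $\zeta$. Substituting this into the same identity yields
$$B_\zeta(v)-1\le\int_0^1\!\!\int_S\zeta\,\omega_v\,e^{-A_{\zeta_r}}(A_{\zeta_r}B^*-1)\,du\,dr .\tag{2}$$
Since $\max_Ae^{-A}(AB^*-1)=B^*e^{-1-1/B^*}$, we get $B^*-1\le qB^*e^{-1/B^*}$. With $b=1/B^*$, this gives $q\ge(1-b)e^b\ge1-b^2$. Put $s=\log(1/q)$. As $1-q\ge s/(1+s)$, we have $B^*\le\sqrt{(1+s)/s}$.

The maximum of $e^{2-2s}s/(1+s)$ over $s>0$ is $e^{3-\sqrt3}(2-\sqrt3)<0.96$. Therefore $eqB^*\le(1+s)/s$. For the constant activity $z$, Eqs (1) and (2) now give
$$-\frac{dA_z(v)}{d\log z}=B_z(v)-1\le A_z(v)(eqB^*-1)\le\frac{A_z(v)}{s}.$$
Since $ds/d\log z=-1$, the ratio $A_z(v)/\log\{e/(zG)\}$ is nondecreasing in $z$.

By Lemma 1, $A_z(o)\to\log\{z/\lambda(z,\theta)\}$. This limit is continuous, positive and at most $zG$. It remains to multiply by $\log\{e/(zG)\}/\log(\beta/z)$, which is strictly increasing on $(0,\beta)$. ∎

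## 3 The adaptive estimator and the Rényi projections

### 3.1 The adaptive importance sampling estimator

Let $E_\rho$ denote expectation under Poi$(S,\rho)$. Up to a constant factor, the likelihood ratio of $f$ to this proposal is
$$w(x;\rho)=e^{\rho V}(\beta/\rho)^{n(x)}e^{-H(x)} .$$
Fix $I=[m_\rho,M_\rho]\subset(0,\infty)$, an initial value $\hat\rho_0\in I$ and a statistic $K$. At step $j$, the algorithm draws $X_1^{(j)},\dots,X_{n_j}^{(j)}$ independently from Poi$(S,\hat\rho_{j-1})$. To each sample it attaches $w=w(X;\hat\rho_{j-1})$, the weight $W=|K(X)|w$, and the point $\tilde m$ of $I$ nearest to $m=n(X)/V$. With sums over all samples of the first $t$ steps, set
$$Z_t=\sum W,\qquad L_t=\frac1V\log Z_t,\qquad \hat\rho_t=\frac1{Z_t}\sum\tilde mW,\qquad \hat\mu_t(k)=\frac{\sum k(X)w}{\sum w}.$$
This is Algorithm 1 of Kang and Kim (2024), run for a prescribed number of steps. Their estimator is $\hat\mu_t(K)$. We write $\mathcal F_t$ for the history of the first $t$ steps.

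We assume that $1\le n_j\le\bar n$ for a constant $\bar n$. The statistic may depend on $V$, and we assume that
$$\sup_{V}\sup_{\rho\in I}E_\rho|K(X)|^s<\infty\quad\text{for every real }s.\tag{3}$$
This holds for $K=1$, for their statistic $\lambda_f(x,o)=\beta e^{-U(x,o)}$, and for its spatial average, which lies between $\beta e^{-\Gamma n(x)/V}$ and $\beta$.

Let $\Gamma_V=V^{-1}\int_S\int_S\varphi(u-v)\,du\,dv$, so that $\Gamma_V\to\Gamma$. Define
$$F_V(\rho)=\frac1VE_\rho\log w=\rho\log\frac\beta\rho+\rho-\frac{\Gamma_V\rho^2}2,\qquad F=\lim_{V\to\infty} F_V .$$
The strictly concave function $F$ attains its maximum $F^*$ at the *mean-field intensity* $\rho_{\rm MF}$, which solves
$$\rho=\beta e^{-\Gamma\rho}.$$
Asymptotically, this intensity minimizes the exclusive divergence $\mathrm{KL}(\text{Poi}(S,\rho)\,\|\,f)$. We assume throughout that $m_\rho<\rho_{\rm MF}<M_\rho$.

### 3.2 Rényi projections onto homogeneous Poisson processes

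For $0\le\theta\le1$, let $z(\theta,\rho)=\beta^\theta\rho^{1-\theta}$. Tilting Poi$(S,\rho)$ by $w^\theta$ gives $Q_{z(\theta,\rho),\theta}$, and
$$\psi_V(\theta,\rho):=\frac1V\log E_\rho w^\theta=p_V(z(\theta,\rho),\theta)-(1-\theta)\rho .$$
Let $\psi=\lim\psi_V$. For $0<\theta<1$, the Rényi divergence of order $\theta$ of $f$ from Poi$(S,\rho)$, divided by $V$, tends to $\{\theta p(\beta,1)-\psi(\theta,\rho)\}/(1-\theta)$. Minimizing it amounts to maximizing $\psi(\theta,\cdot)$.

**Lemma 3.** *Let $\sigma_0^2(\rho)=\frac12\rho^2\int\varphi^2$. Uniformly in $\rho\in I$, $\theta\ge0$ and bounded $r=|a|+\theta$,*
$$\frac1V\log E_\rho e^{a(n-E_\rho n)-\theta(H-E_\rho H)}=\frac12\big\{\rho(a-\theta\Gamma\rho)^2+\theta^2\sigma_0^2(\rho)\big\}+O(r^3)+o(1)r^2,$$
*where $o(1)$ refers to $V\to\infty$. In particular, $\psi(\theta,\rho)=\theta F(\rho)+O(\theta^2)$.*

*Proof.* Let $z=\rho e^a$ and $\Phi(u)=\int_S\varphi(u-v)dv$. Under $Q_{z,\theta}$, the second moment of $U(X,u)$ is bounded. By the GNZ formula, the intensity function is $z+O(\theta)$, so $EU(X,u)=z\Phi(u)+O(\theta)$. Applying the formula again, the first two factorial moment densities are
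$$z\{1-\theta z\Phi(u)+O(\theta^2)\}\quad\text{and}\quad z^2\{1-\theta\varphi(u-v)-\theta z\Phi(u)-\theta z\Phi(v)+O(\theta^2)\}.$$
Up to errors $O(r^2)+o(1)r$, we therefore have
$$\frac{En-E_\rho n}V=a\rho-\theta\Gamma\rho^2,\qquad\frac{EH-E_\rho H}V=a\Gamma\rho^2-\theta\{\sigma_0^2(\rho)+\Gamma^2\rho^3\}.$$
The first quantity is the derivative in $a$ of the function to be expanded, and the second is minus its derivative in $\theta$. We integrate along the segment from $(0,0)$ to $(a,\theta)$. The last assertion follows with $a=\theta\log(\beta/\rho)$. ∎

For exponential budgets, we impose the condition
$$\beta G<e\quad\text{and}\quad M_\rho\ge\beta.\tag{U}$$
Under (U), for $\rho\le\beta$ and $z=z(\theta,\rho)$, Lemma 1 gives
$$\psi'(\theta,\rho):=\partial_\theta\psi=\lambda(z,\theta)\log\frac\beta\rho-\mathcal E(z,\theta)+\rho,\qquad\partial_\rho\psi=(1-\theta)\Big\{\frac{\lambda(z,\theta)}\rho-1\Big\}.\tag{4}$$

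**Lemma 4.** *Suppose that (U) holds.*

*(a) For $\rho\le\beta$, the function $\psi(\cdot,\rho)$ is strictly convex on $[0,1]$.*

*(b) For $0<\theta\le1$, there is $\rho(\theta)\in(\rho_{\rm MF},\beta)$ such that $\lambda(z(\theta,\rho),\theta)-\rho$ has the sign of $\rho(\theta)-\rho$ on $(0,\beta]$. For $\theta<1$, it is the unique maximizer of $\psi(\theta,\cdot)$ on $(0,\infty)$. With $\rho(0)=\rho_{\rm MF}$, the curve $\rho(\theta)$ is continuous on $[0,1]$, and $\rho(1)=\lambda$.*

*(c) The function $\Psi(\theta)=\max_{\rho\in I}\psi(\theta,\rho)$ is strictly convex and continuously differentiable, with $\Psi'(\theta)=\psi'(\theta,\rho(\theta))$.*

*Proof.* (a) We have $\partial_\theta^2\psi_V=\mathrm{Var}(\log w)/V$ under $Q_{z(\theta,\rho),\theta}$. Place in $S$ a number of order $V$ of cubes of side $R$, at mutual distances larger than $2R$. Given the points outside the cubes, $\log w$ is a constant plus a sum of independent terms, one for each cube. By Poisson domination, with probability bounded below, no outside point lies within distance $R$ of a given cube. On that event, its term is $n\log(\beta/\rho)-H$ for the finite Gibbs process on the cube. This variable is not almost surely constant, so its variance is bounded below uniformly in $\theta\in[0,1]$. Thus $\partial^2_\theta\psi_V$ is bounded below by a positive constant for large $V$.

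(b) The sign assertion is immediate for $\theta=1$. For $\theta<1$ and $z=z(\theta,\rho)$, we have $\log(z/\rho)=\frac\theta{1-\theta}\log(\beta/z)$. So $\lambda(z,\theta)>\rho$ exactly when the ratio in Lemma 2 is less than $\theta/(1-\theta)$, which gives the sign assertion.

For $\rho\ge\beta$, the function $\psi_V(\theta,\cdot)$ is nonincreasing, because $En/V\le z\le\rho$. Together with Eq (4), this identifies the unique maximizer. At $\rho=\rho(\theta)$, Jensen's inequality gives $\rho>ze^{-\theta\Gamma\rho}$. This says that $\rho>\beta e^{-\Gamma\rho}$, or $\rho>\rho_{\rm MF}$. Continuity follows from uniqueness for $\theta>0$, and from Lemma 3 at $\theta=0$.

(c) Strict convexity follows from (a), since the maximum is attained at $\rho(\theta)<\beta$. The number $\psi'(\theta,\rho(\theta))$ is a subgradient of $\Psi$ at $\theta$ and is continuous in $\theta$. Hence it is the derivative. ∎

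Write $z(\theta)=z(\theta,\rho(\theta))$ and $P^\theta=P_{z(\theta),\theta}$, with expectation $E^\theta$. The process $P^\theta$ has potential $\theta\varphi$ and intensity $\rho(\theta)$. Its specific relative entropy with respect to the Poisson process of the same intensity is
$$\kappa(\theta)=\lim_{V\to\infty}\frac1V\mathrm{KL}\big(Q_{z(\theta),\theta}\,\|\,\text{Poi}(S,\rho(\theta))\big)=\theta\Psi'(\theta)-\Psi(\theta).$$
By Lemma 4, $\kappa$ increases strictly and continuously from $0$ to
$$c^*=\kappa(1)=\lambda\log(\beta/\lambda)+\lambda-\mathcal E(\beta,1)-p(\beta,1).$$
For $c>0$, we define
$$\theta(c)=\kappa^{-1}(\min\{c,c^*\}),\qquad\ell(c)=\frac{c+\Psi(\theta(c))}{\theta(c)} .$$
Then $\ell(c)>\Psi'(0)=F^*$, and
$$\max_{0\le\theta\le1}\{\theta\ell(c)-\Psi(\theta)\}=c,\tag{5}$$
with the maximum attained only at $\theta(c)$. For $c=0$ and every $\beta$, we put $\theta(0)=0$, $\rho(0)=\rho_{\rm MF}$ and $\ell(0)=F^*$, and we let $P^0$ be the Poisson process of intensity $\rho_{\rm MF}$.

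## 4 Asymptotic properties of the estimator

From now on $t=t_V$ is deterministic, $V\to\infty$, and random variables converge in probability. Section 4.1 shows that $L_t$ cannot exceed $\ell(c)$, and that reaching this value determines the limits of the estimators. Sections 4.2 and 4.3 show that the algorithm reaches it.

### 4.1 The total weight

**Lemma 5.** *Suppose that $V^{-1}\log t\to c\in[0,\infty)$, and that (U) holds if $c>0$. Then $L_t\le\ell(c)+o_P(1)$. If $L_t\to\ell(c)$, then $\hat\rho_t\to\rho(\theta(c))$ and $\hat\mu_t(\bar k)\to E^{\theta(c)}k$ for every local function $k$.*

*Proof.* By Eq (3) and a union bound, the maximum of $|\log|K||$ over all samples is $o_P(V)$. We may thus replace $W$ by $w$ in estimates on the exponential scale. For $0<\vartheta\le1$ and a set $\mathcal A$ of patterns, subadditivity of $y\mapsto y^\vartheta$ gives
$$E\Big[\Big(\sum w\,\mathbf 1\{X\in\mathcal A\}\Big)^\vartheta\Big]\le\bar nt\sup_{\rho\in I}e^{V\psi_V(\vartheta,\rho)}Q_{z(\vartheta,\rho),\vartheta}(\mathcal A).\tag{6}$$
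First let $\mathcal A$ contain all patterns. Markov's inequality gives the upper bound on $L_t$, with $\vartheta=\theta(c)$ if $c>0$, and with $\vartheta\downarrow0$ and Lemma 3 if $c=0$.

Next let $\mathcal A$ be the set where $|n/V-\rho(\theta(c))|>\epsilon$ or $|\bar k-E^{\theta(c)}k|>\epsilon$. We claim that the right side of Eq (6) is at most $e^{\vartheta V(\ell(c)-\delta)}$ for suitable $\vartheta,\delta>0$.

If $c>0$, take $\vartheta=\theta(c)$. For $\rho$ near $\rho(\vartheta)$, and for all $\rho$ when $\vartheta=1$, the probability of $\mathcal A$ is exponentially small by Lemma 1. For the remaining $\rho$, the value $\psi(\vartheta,\rho)$ is bounded away from $\Psi(\vartheta)$ by Lemma 4.

If $c=0$, apply Lemma 1 at $(\rho_{\rm MF},0)$. It gives an exponential bound on the probability of $\mathcal A$, uniformly for $\rho$ near $\rho_{\rm MF}$ and small $\vartheta$. For the remaining $\rho$, we have $\psi(\vartheta,\rho)\le\vartheta(F^*-\delta_1)+O(\vartheta^2)$ with $\delta_1>0$. The claim follows for small $\vartheta$.

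So if $L_t\to\ell(c)$, the samples in $\mathcal A$ carry a vanishing fraction of both $\sum W$ and $\sum w$. Since $\tilde m$ and $\bar k$ are bounded and $\epsilon$ is arbitrary, the proof is complete. ∎

### 4.2 Convergence for subexponential budgets

In this regime the algorithm follows its heaviest samples, so it behaves as a random search on $F$ with noisy evaluations. A lucky sample can block progress for a long time. Arnold and Beyer (2002) studied this effect for evolution strategies under the name of overvaluation. We show that lucky samples are too rare to block a large fraction of the steps.

For $X\sim\text{Poi}(S,\rho)$, define
$$Y=\frac{\log w-VF_V(\rho)}{\sqrt V},\qquad Y'=\frac{\Gamma_V\rho(n-E_\rho n)-(H-E_\rho H)}{\sqrt V}.$$
With $D(m,\rho)=m\log(m/\rho)-m+\rho$, direct calculation gives
$$\log w=VF_V(m)+\sqrt V\,Y'+VD(m,\rho)+\tfrac12V\Gamma_V(m-\rho)^2.\tag{7}$$
Put $\sigma^2(\rho)=\sigma_0^2(\rho)+\rho F'(\rho)^2$.

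**Lemma 6.** *For each $\eta\in(0,1)$ there is $y_0$ such that, for large $V$, all $\rho\in I$ and $y_0\le y\le2\log V$,*
$$\Pr(Y'\ge y)\le e^{-(1-\eta)y^2/(2\sigma_0^2(\rho))},\qquad\Pr(Y\ge y)\ge e^{-(1+\eta)y^2/(2\sigma^2(\rho))}.$$

*Proof.* By Lemma 3, uniformly in $0<\tau\le V^{1/4}$,
$$\log Ee^{\tau Y'}=\tfrac12\tau^2\{\sigma_0^2+o(1)\},\qquad\log Ee^{\tau Y}=\tfrac12\tau^2\{\sigma^2+o(1)\}.$$
The first bound is then Chernoff's bound. For the second, tilt by $e^{\tau Y}$ with $\tau=(1+\eta')y/\sigma^2$. Under the tilted law, Chernoff's bound gives $y\le Y\le(1+2\eta')y$ with probability at least $1/2$, provided that $y_0$ is large. Hence
$$\Pr(Y\ge y)\ge\tfrac12\exp\{-(1+\eta')(1+3\eta')y^2/(2\sigma^2)+o(1)y^2\}.$$
We take $\eta'$ small and then $y_0$ large. ∎

**Theorem 1.** *Let $\beta>0$ be arbitrary.*

*(a) If $t/\sqrt V\to0$, then $\hat\rho_t\to\hat\rho_0$.*

*(b) If $t/\sqrt V\to\infty$ and $V^{-1}\log t\to0$, then $L_t\to F^*$, $\hat\rho_t\to\rho_{\rm MF}$, and $\hat\mu_t(\bar k)\to E^0k$ for every local function $k$.*

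*Proof.* The value $\hat\rho_j$ is a convex combination of $\hat\rho_{j-1}$ and the new values $\tilde m$. Thus $E|\hat\rho_j-\hat\rho_{j-1}|\le\bar n\sqrt{M_\rho/V}$, which proves (a).

For (b), let $T=\min\{t,\lfloor V^{3/5}\rfloor\}$. By Lemma 5 and the monotonicity of $L_j$ in $j$, it suffices to show that $\Pr(L_T\le F^*-\epsilon)\to0$ for every $\epsilon>0$.

Call a sample drawn with intensity $\rho$ *regular* if
$$|m-\rho|\le V^{-2/5},\qquad|\log|K||\le V^{1/5},\qquad|Y|\le V^{2/5},\qquad Y'\le\log V .$$
The variance of $Y$ is bounded by Lemma 3. Poisson tail bounds, Eq (3), Chebyshev's inequality and Lemma 6 show that a sample is irregular with probability $O(V^{-4/5})$. It is therefore enough to show that $\Pr(\mathcal B)\to0$, where $\mathcal B$ is the event that $L_T\le F^*-\epsilon$ and all samples of the first $T$ steps are regular.

For a regular sample, $V^{-1}\log W=F(\rho)+o(1)$. Also $F_V(m)\le F_V(\tilde m)$, because $F_V$ is concave and its maximizer lies in $I$ for large $V$. So Eq (7) gives
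$$\log W\le VF_V(\tilde m)+\sqrt V\,Y'+O(V^{1/5}).\tag{8}$$
On $\mathcal B$, all $\hat\rho_j$ with $j<T$ belong to $I_\epsilon=\{\rho\in I:F(\rho)\le F^*-\epsilon/2\}$. Consecutive values differ by at most $V^{-2/5}$, so they all lie on the same side of $\rho_{\rm MF}$. On $I_\epsilon$, $|F'|$ is bounded below. We can thus fix $\eta\in(0,1/3)$ such that
$$\frac{1+\eta}{\sigma^2(\rho')}\le\frac{1-3\eta}{\sigma_0^2(\rho)}\quad\text{for }\rho\in I_\epsilon,\ \rho'\in I,\ |\rho'-\rho|\le\eta.\tag{9}$$

Let $y_j=\sqrt V\{L_j-F_V(\hat\rho_j)\}$. Call step $j+1$ a *success* if its first sample has $W\ge e^{\sqrt V}Z_j$. This occurs whenever that sample has $Y\ge y_j+2$ and $\log|K|\ge-\sqrt V$. Each success raises $L_j$ by at least $V^{-1/2}$, so there are $O(\sqrt V)$ successes on $\mathcal B$. We will show that there must be many more.

*Step 1: a large $y_j$ is caused by one sample.* Work on $\mathcal B$ and let $1\le j<T$. Call a sample from the first $j$ steps *alive* if $W\ge V^{-2}Z_j$. The other samples have total relative weight $O(1/V)$.

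An alive sample drawn with intensity $\rho$ satisfies $F(\rho)=L_j+o(1)$. All these intensities lie on one side of $\rho_{\rm MF}$, so they lie in an interval of length $o(1)$. Hence they are within $o(1)$ of $\hat\rho_j$.

Moreover, $\hat\rho_j$ is within $O(1/V)$ of the convex hull of the alive values $\tilde m$. By concavity, some alive sample has $F_V(\tilde m)\le F_V(\hat\rho_j)+O(1/V)$. For this sample, Eq (8) gives $y_j\le Y'+1$. No success has occurred since the step at which it was drawn, since otherwise it would not be alive.

*Step 2: the time for which one sample can do this.* Let $y^*$ be a large constant. Consider a sample drawn at step $i$ with intensity $\rho\in I_\epsilon$ and with $y^*\le Y'\le\log V$. Let $N$ count the $j\in[i,T)$ such that $|\hat\rho_j-\rho|\le\eta$, $y_j\le Y'+1$, and none of the steps $i+1,\dots,j$ is a success. By Lemma 6, Eq (3) and Eq (9), each such $j$ is followed by a success with conditional probability at least
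$$e^{-(1+\eta)(Y'+3)^2/(2\sigma^2(\hat\rho_j))}-O(e^{-\sqrt V})\ge e^{-(1-2\eta)Y'^2/(2\sigma_0^2(\rho))}.$$
At most one such $j$ is followed by a success, so $E[N\mid\mathcal F_i]$ is at most the reciprocal of the right side. Put $N=0$ for all other samples. The upper bound of Lemma 6 now gives
$$EN\le\delta(y^*):=\sup_{\rho\in I}\sum_{l\ge\lfloor y^*\rfloor}\exp\Big\{\frac{(1-2\eta)(l+1)^2-(1-\eta)l^2}{2\sigma_0^2(\rho)}\Big\},$$
and $\delta(y^*)\to0$ as $y^*\to\infty$.

*Step 3: counting successes.* By Step 1, on $\mathcal B$ the number of $j<T$ with $y_j>y^*+1$ is at most the sum of $N$ over all samples. This sum is at most $T/4$, except with probability $4\bar n\delta(y^*)$. There are then at least $T/2$ indices with $y_j\le y^*+1$.

Each of these is followed by a success with conditional probability at least a constant $\pi_0(y^*)>0$. The number of successes minus its compensator is a martingale with variance at most $T$. So, outside a further event of probability $O(1/T)$, there are at least $\pi_0T/4$ successes. This is impossible on $\mathcal B$, because $T/\sqrt V\to\infty$. Hence $\limsup\Pr(\mathcal B)\le4\bar n\delta(y^*)$, and we let $y^*\to\infty$. ∎

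### 4.3 Convergence for exponential budgets

We now assume (U). For real $\ell$ and $\rho\in[m_\rho,\beta]$, let
$$J(\ell,\rho)=\max_{0\le\theta\le1}\{\theta\ell-\psi(\theta,\rho)\}\ge0.$$
By Lemma 4(a), the maximizer $\theta=\theta(\ell,\rho)$ is unique, and hence continuous. Define the continuous functions
$$\Lambda(\ell,\rho)=\lambda(z(\theta,\rho),\theta),\qquad\ell^+=\max\{\ell,F(\rho)\}.$$
Since $\psi'(0,\rho)=F(\rho)$, we have $\theta=0$ exactly when $\ell\le F(\rho)$. The optimality conditions give
$$\theta\ell=\theta\ell^+,\qquad\psi'(\theta,\rho)\le\ell^+,\quad\text{with equality in the latter if }\theta<1.\tag{10}$$

In the state $(L_j,\hat\rho_j)=(\ell,\rho)$, the influence of a new sample is comparable to
$$a(X)=\min\{1,We^{-V\ell}\}.$$
Call the sample *$\epsilon$-bad* if $|m-\Lambda(\ell,\rho)|>\epsilon$ or $\log W>V(\ell^++\epsilon)$. The next lemma is a version of the error exponent of Chernoff (1952). It shows that $e^{VJ}$ bounds the time needed for an influential update, and that such updates point toward $\Lambda$.

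**Lemma 7.** *Uniformly for bounded $\ell$ and $\rho\in[m_\rho,\beta]$, we have $E_\rho a\ge e^{-V\{J(\ell,\rho)+o(1)\}}$. For each $\epsilon>0$ there is $\delta>0$ such that, on the same set and for large $V$,*
$$E_\rho[a;\ \epsilon\text{-bad}]\le e^{-\delta V}E_\rho a .$$

*Proof.* By compactness, it suffices to consider a sequence of states $(\ell',\rho')\to(\ell,\rho)$. Let $\theta=\theta(\ell,\rho)$ and $Q=Q_{z(\theta,\rho'),\theta}$. For every event $\mathcal A$,
$$E_{\rho'}[a;\mathcal A]=e^{V\psi_V(\theta,\rho')}E_Q[aw^{-\theta};\mathcal A].$$
The density of $Q$ with respect to Poi$(S,\rho')$ has second moment $e^{O(V)}$. By the Cauchy–Schwarz inequality and Eq (3), $E_Q|K|^{sl}\le C_{s,l}e^{CV}$ for every real $s$ and $l\ge1$, where $C$ does not depend on $s$ or $l$. Taking $l$-th roots shows that $E_Q|K|^s\le e^{o(V)}$ for every real $s$.

Thus, under $Q$, we have $V^{-1}\log|K|\to0$, and $V^{-1}\log w\to\psi'(\theta,\rho)$ by Lemma 1. It follows that
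$$\frac1V\log(aw^{-\theta})\to\min\{0,\psi'-\ell\}-\theta\psi'=-\theta\ell,$$
where Eq (10) gives the equality in each of the cases $\theta=0$, $0<\theta<1$ and $\theta=1$. This proves the lower bound.

For the upper bound, $aw^{-\theta}\le|K|^\theta e^{-\theta V\ell'}$. Hence
$$E_{\rho'}[a;\ \epsilon\text{-bad}]\le e^{-V\{J(\ell,\rho)+o(1)\}}Q(\epsilon\text{-bad})^{1/2}.$$
The last probability is exponentially small by Lemma 1(b), the moment bound on $K$, and $\psi'\le\ell^+$. ∎

The next inequality says that moving $\rho$ toward $\Lambda$ shortens the time to the following update. It is a variant of the monotonicity of tempered moment matching (Minka 2005, Daudel *et al.* 2023b), in which the order may change as well.

**Lemma 8.** *Let $\rho,\rho'\in[m_\rho,\beta]$, $\Lambda=\Lambda(\ell,\rho)$ and $\theta'=\theta(\ell',\rho')$. Put $\Delta(\rho')=\Lambda\log(\rho'/\rho)-\rho'+\rho$. Then*
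$$J(\ell',\rho')\le J(\ell,\rho)+\max\{\ell'-\ell^+,0\}-(1-\theta')\Delta(\rho').$$

*Proof.* Let $\theta=\theta(\ell,\rho)$. The convex function $p$ lies above its tangent plane at $(\log z(\theta,\rho),\theta)$. By Eq (4), this reads
$$\psi(\theta',\rho')\ge\psi(\theta,\rho)+(\theta'-\theta)\psi'(\theta,\rho)+(1-\theta')\Delta(\rho').$$
Using $\theta\ell=\theta\ell^+$, we obtain
$$J(\ell',\rho')-J(\ell,\rho)\le\theta'(\ell'-\ell^+)+(\theta'-\theta)\{\ell^+-\psi'(\theta,\rho)\}-(1-\theta')\Delta(\rho').$$
The middle term is nonpositive by Eq (10). ∎

We can now prove the main result.

**Theorem 2.** *Suppose that (U) holds and $V^{-1}\log t\to c\in(0,\infty)$. Then, for every $\hat\rho_0\in I$ and every local function $k$,*
$$L_t\to\ell(c),\qquad\hat\rho_t\to\rho(\theta(c)),\qquad\hat\mu_t(\bar k)\to E^{\theta(c)}k .$$

*Proof.* By Lemma 5, it suffices to show that $\Pr(L_t>\ell_1)\to1$ for each $\ell_1\in(F^*,\ell(c))$. By Eq (5),
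$$c_1:=\max_{0\le\theta\le1}\{\theta\ell_1-\Psi(\theta)\}<c .$$
Fix $\eta>0$ with $c_1+3\eta<c$, and fix $\ell_0\in(F(\beta),F^*)$. Let $\mathcal R=[\ell_0,\ell_1]\times[m_\rho,\beta]$. Put $t_0=\lceil V\rceil$, and let $\tau$ be the first $j\ge t_0$ with $(L_j,\hat\rho_j)\notin\mathcal R$. By Theorem 1, $(L_{t_0},\hat\rho_{t_0})\to(F^*,\rho_{\rm MF})$, and $J$ vanishes at this point.

*Step 1: properties of $\mathcal R$.* We have $m_\rho\le\Lambda<\beta$ on $\mathcal R$. Indeed, if $\theta=0$, then $\Lambda=\rho$, and $\rho\ne\beta$ because $\ell>F(\beta)$. If $\theta>0$, then $\Lambda<z(\theta,\rho)\le\beta$. In this case also $\Lambda\ge\lambda(z(\theta,m_\rho),\theta)>m_\rho$, by the convexity of $p$ and Lemma 4(b).

Let $\mathcal R_+$ be the compact subset of $\mathcal R$ on which $J\ge c_1+\eta$. On it, $\theta>0$. If $\theta=1$ or $\Lambda=\rho$ held at one of its points, then $\psi(\theta,\rho)=\Psi(\theta)$ there, and so $J\le c_1$. Hence there is $\epsilon_0>0$ such that
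$$1-\theta\ge\epsilon_0\quad\text{and}\quad D(\Lambda,\rho)\ge\epsilon_0\quad\text{on }\mathcal R_+.\tag{11}$$
Let $\epsilon>0$ be small, and in particular $\Lambda\le\beta-2\epsilon$ on $\mathcal R$. The constants $C$ below do not depend on $\epsilon$ or $V$.

*Step 2: bad samples have negligible total influence.* Let $\alpha_j=1-Z_{j-1}/Z_j$. For $t_0<j\le\tau$, let $a_j$ be the conditional mean of $a$ for a sample of step $j$, given $\mathcal F_{j-1}$. Let $b_j$ be the sum of $a$ over the $\epsilon$-bad samples of that step. Since $\alpha_j\le\min\{1,\log(Z_j/Z_{j-1})\}$, we have on every trajectory
$$\sum_{t_0<j\le\tau}\alpha_j\le1+V(\ell_1-\ell_0).$$
Also $\alpha_j\ge a(X_1^{(j)})/2$. Thus $E\sum a_j=O(V)$, and Lemma 7 gives $E\sum b_j=O(Ve^{-\delta V})$. With probability tending to one,
$$\sum_{t_0<j\le\tau}a_j\le V^2,\qquad\sum_{t_0<j\le\tau}b_j\le\frac1V .\tag{12}$$
We work on this event. We also require $\tau>t_0$, $\hat\rho_{t_0}\le\beta-\epsilon$ and $J(L_{t_0},\hat\rho_{t_0})<\eta$, which hold with probability tending to one when $\epsilon$ is small.

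*Step 3: a single update.* Let $t_0<j\le\tau$ and $(\ell,\rho)=(L_{j-1},\hat\rho_{j-1})$. By Eq (12), every bad sample has $W<Z_{j-1}$, and so $a=W/Z_{j-1}$ for it. Since $\Lambda\in I$, truncation does not move $m$ away from $\Lambda$. Therefore
$$|\hat\rho_j-\rho-\alpha_j(\Lambda-\rho)|\le\epsilon\alpha_j+M_\rho b_j,\qquad L_j\le\ell^++2\epsilon.\tag{13}$$
The first inequality gives $\hat\rho_j\le\max\{\hat\rho_{j-1},\beta-\epsilon\}+M_\rho b_j$. By induction, $\hat\rho_j<\beta$ for $t_0<j\le\tau$. So the state can leave $\mathcal R$ only through $L_j>\ell_1$.

Now let $j<\tau$, and write $J_j=J(L_j,\hat\rho_j)$. The function $\Delta$ of Lemma 8 is concave and Lipschitz on $[m_\rho,\beta]$, with $\Delta(\rho)=0$ and $\Delta(\Lambda)=D(\Lambda,\rho)\ge0$. Eq (13) gives
$$\Delta(\hat\rho_j)\ge\alpha_jD(\Lambda,\rho)-C(\epsilon\alpha_j+b_j).$$
By Lemma 8, in every case,
$$J_j\le J_{j-1}+C(\epsilon+b_j).\tag{14}$$
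Suppose in addition that both states lie in $\mathcal R_+$. Then $\ell^+=\ell$. With $x=V(L_j-\ell)\le2\epsilon V$, we have $\alpha_j=1-e^{-x}\ge x/(1+x)$, and so $L_j-\ell\le3\epsilon\alpha_j$ for large $V$. Lemma 8 and Eq (11) now give, for small $\epsilon$,
$$J_j\le J_{j-1}-(\epsilon_0^2-C\epsilon)\alpha_j+Cb_j\le J_{j-1}+Cb_j.\tag{15}$$

*Step 4: the exit time.* By Eq (14), the sequence $J_j$ can cross $c_1+\eta$ upward only by a small amount. While it stays above that level, Eqs (12) and (15) bound its total increase by $C/V$. Hence, for small $\epsilon$ and large $V$,
$$J_j\le c_1+2\eta\quad\text{for all }t_0\le j<\tau .$$
Lemma 7 gives $a_j\ge e^{-V(c_1+2\eta+o(1))}$ for $t_0<j\le\tau$. By Eq (12),
$$\tau\le t_0+V^2e^{V(c_1+2\eta+o(1))}<t .$$
Thus $L_t\ge L_\tau>\ell_1$, which completes the proof. ∎

## 5 Estimation of the intensity of a stationary pairwise interaction point process

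Theorem 2 concerns spatial averages. Above $c^*$, consistency extends to all bounded statistics, and below $c^*$ it fails.

**Theorem 3.** *Suppose that (U) holds, $t/\sqrt V\to\infty$ and $V^{-1}\log t\to c<\infty$.*

*(a) If $c>c^*$, then $\hat\mu_t(k_V)-E_fk_V\to0$ for all uniformly bounded statistics $k_V$.*

*(b) If $c<c^*$, there is a local function $k$ for which $\hat\mu_t(\bar k)$ converges to a constant different from $E_{\beta,1}k$.*

*Proof.* (a) Let $r=w/\Xi_V(\beta,1)$ be the normalized likelihood ratio, and let $n^{(t)}$ be the number of samples. Fix $c'\in(c^*,c)$. Under $f$, Lemma 1 gives $V^{-1}\log r(X;\rho)\to c^*$ as $V\to\infty$ and $\rho\to\lambda$.

Theorem 2 applies to every sequence of steps between $t/V$ and $t$. So $\hat\rho_{j-1}\to\lambda$ in probability, uniformly over that range of $j$. The earlier steps supply a fraction $O(1/V)$ of the samples. A change of measure now gives
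$$E\Big[\frac1{n^{(t)}}\sum r\,\mathbf 1\{r>e^{c'V}\}\Big]\to0 .$$
The conditional mean of $k_Vr$ is $E_fk_V$ at every step. The terms $k_Vr\,\mathbf 1\{r\le e^{c'V}\}$, centered at their conditional means, are martingale differences. Their average has variance $O(e^{c'V}/t)\to0$. Hence $\sum k_Vr/n^{(t)}-E_fk_V\to0$. We divide by the same average for $k_V=1$.

(b) Here $\theta(c)<1$, so the activity of $P^{\theta(c)}$ is less than $\beta$. Take a ball $B$, and let $B^R$ be its $R$-neighborhood. Let $k_0$ indicate that $B^R$ is empty, and let $k_1$ indicate that $B^R$ contains exactly one point, which lies in $B$. The GNZ formula gives $E_{z,\theta}k_1=z|B|E_{z,\theta}k_0>0$. So the means of $k_0$ or of $k_1$ differ under the two processes, and we apply Theorem 1 or 2. ∎

The GNZ formula also gives the following consequence for the intensity estimator.

**Corollary 1.** *Suppose that $t/\sqrt V\to\infty$ and $V^{-1}\log t\to c<\infty$.*

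*(a) Let $K(x)=\lambda_f(x,o)$. If (U) holds and $c>c^*$, then $\hat\mu_t(K)\to\lambda$.*

*(b) Let $K$ be the spatial average of $\lambda_f(x,u)$ over $u\in S$. If $c=0$, then $\hat\mu_t(K)\to\beta e^{-G\rho_{\rm MF}}$ for every $\beta$. If (U) holds and $c>0$, then $\hat\mu_t(K)\to\beta E^{\theta(c)}[e^{-U(X,o)}]$.*

*Proof.* Apply Theorems 1–3 to the local function $\beta e^{-U(x,o)}$. For $c=0$, use the Laplace functional of the Poisson process. ∎

The threshold does not depend on $\hat\rho_0$. For a fixed proposal, Lemma 1 gives
$$V^{-1}\mathrm{KL}(f\,\|\,\text{Poi}(S,\hat\rho_0))\to c^*+D(\lambda,\hat\rho_0),$$
which is the sample size exponent of Chatterjee and Diaconis (2018). Adaptation removes the second term entirely.

The upper bound in Lemma 5 holds for any rule that chooses intensities in $I$ from past samples. Thus the cross-entropy update collects the largest possible total weight, on the exponential scale, at every budget in Theorems 1(b) and 2. For $c<c^*$, strict convexity and Eq (5) give $\ell(c)-c<p(\beta,1)$. So under any such rule, the average weight underestimates the normalizing constant by an exponential factor.

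## 6 Numerical results

For the planar Strauss process with interaction parameter $\gamma\in(0,1)$, we have $\Gamma=\pi R^2\log(1/\gamma)$ and $G=\pi R^2(1-\gamma)$. Table 1 evaluates the subexponential limits for the parameters of Kang and Kim (2024), where $R=0.1$. The last column gives their perfect sampling estimates of $\lambda$ on the unit square. The other columns are evaluations of formulas, and no new simulation was run.

**Table 1** Limits for subexponential budgets

| $\beta$ | $\gamma$ | $\beta G$ | $\rho_{\rm MF}$ | $\beta e^{-G\rho_{\rm MF}}$ | estimate of $\lambda$ (s.e.) |
|---|---|---|---|---|---|
| 50 | 0.2 | 1.26 | 19.1 | 31.0 | 23.6 (1.2) |
| 50 | 0.4 | 0.94 | 24.6 | 31.4 | 28.0 (1.4) |
| 50 | 0.6 | 0.63 | 30.6 | 34.0 | 31.5 (1.6) |
| 50 | 0.8 | 0.31 | 38.2 | 39.3 | 37.2 (1.8) |
| 100 | 0.2 | 2.51 | 26.4 | 51.5 | 35.4 (1.8) |
| 100 | 0.4 | 1.88 | 35.7 | 51.0 | 39.9 (2.0) |
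| 100 | 0.6 | 1.26 | 47.0 | 55.4 | 47.2 (2.3) |
| 100 | 0.8 | 0.63 | 63.9 | 66.9 | 64.4 (3.2) |

All eight models satisfy $\beta G<e$. Their truncation bounds $10^{\pm10}$ and batch sizes also satisfy our assumptions. For $\gamma=0.8$, both limits are close to the estimated intensity, so agreement with perfect sampling in that case cannot distinguish the regimes. For $(\beta,\gamma)=(100,0.2)$, the fitted intensity settles about 25% below the estimate, while the averaged conditional intensity settles about 45% above it. These limits describe growing windows and do not contradict consistency on the unit square.

## 7 Conclusion

We determined what the cross-entropy sampler learns about a repulsive process in a large window. With $e^{cV}$ steps, it solves the Rényi projection problem of order $\theta(c)$. Its weighted samples describe the process on the curve $P^\theta$ whose specific relative entropy is $\min\{c,c^*\}$. The curve runs from the mean-field Poisson process to the target, so a stable fitted intensity is no evidence that the target has been reached.

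Some questions remain. We assumed a bounded potential, which excludes hard cores, and we did not analyze data-dependent stopping. Below $c^*$, we found the limits of the fitted intensity and of spatial averages, but not the limit law of the estimator of a statistic at a single location. For $\beta G\ge e$, we treated only subexponential budgets. It would be interesting to know whether a phase transition can trap the algorithm at a local minimum of the Rényi divergence.
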